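# Three Copies of the Network Replace State Information, up to a Constant Factor, in Monitoring Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant Gaussian sources that report over a shared network to a monitor, which estimates each source by propagating its freshest sample. If the scheduler cannot see the sources, minimizing error amounts to minimizing functions of Age of Information. We determine how much extra capacity makes up for this restriction. The network may have arbitrary interference, fading and delays, provided that later decisions do not change the arrival time of a sample already sent.

We prove that every state-aware policy is matched within a factor of 18, for every source and time-slot, by a policy that never sees the sources and uses three copies of the network. The sources may be unstable and of any dimension, and the copies may fade together. In this generality, two copies give no constant factor. With $c$ copies, the worst-case factor is $1+e^{-c/2+O(\log c)}$. Finally, for a reliable broadcast channel and normal system matrices of spectral radius at most one, the worst-case factor with no extra capacity is exactly 3.

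## I. Introduction

Industrial control loops, vehicle fleets and sensor fields all require a monitor to track many dynamical systems through a network that cannot carry every sample. A scheduler must decide which samples are sent.

Age of Information (AoI) is the time since the freshest delivered sample was taken [1]. It has become a standard basis for such decisions [2]. Tripathi and Modiano [3] developed Whittle index policies for general non-decreasing functions of age. They also showed that monitoring linear time-invariant (LTI) systems is an instance of that problem. Related reductions appear in [4]–[6].

All these reductions assume an *oblivious* scheduler, one that does not see the current errors. A *state-aware* scheduler can wait while an error happens to be small and react when it is large. Whether age is the right basis for monitoring depends on how much this ability is worth.

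The answer is known in special cases. For one Brownian source at a given mean sampling rate, Åström and Bernhardsson [7] found that threshold sampling reduces the error by a factor of 3. The same factor appears in limiting regimes with random delays [8] and with random access [9]. For unstable systems the evidence is numerical. A ratio near 3.6 is reported for one control loop in [10], and Ornee and Sun [11] observe large gains when highly unstable sources share channels. Under an $h_\infty$ criterion, in contrast, event triggering cannot improve on the optimal periodic scheme [12]. We know of no published bound on mean-square error that covers general dynamics together with hard scheduling constraints and unreliable channels.

In this work, we measure the value of state information in units of network capacity. We keep the estimator of [3], which draws no inference from the timing of transmissions. Let $\kappa_c$ be the worst-case ratio between the optimal oblivious error on $c$ copies of a network and the optimal state-aware error on one copy. Over all LTI Gaussian sources and all networks of Section II, we show that

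$$\kappa_1=\kappa_2=\infty,\qquad \kappa_3\le 18,\qquad \kappa_c=1+e^{-c/2+O(\log c)} .$$

Trading information for capacity is the idea of resource augmentation, as in Kalyanasundaram and Pruhs [13]. Steering a real system by a simulated one has been used for restless bandits in [14]. Our upper bounds combine independent simulations with new inequalities between the error of a state-aware policy and the distribution of its ages.

Section II gives the model, and Section III turns a state-aware policy into an oblivious one. Section IV contains the results for general networks. Section V treats reliable channels without extra capacity, and Section VI gives applications.

## II. Model

There are $N$ sources, which evolve as

$$x_i(t+1)=G_ix_i(t)+w_i(t),\qquad t\ge 0 .$$

The noises $w_i(t)\sim\mathcal N(0,\Sigma_i)$ are independent, and the initial states are known. The dimensions and the matrices $G_i$ and $\Sigma_i\succeq0$ are arbitrary. We write $|\cdot|$ for the Euclidean norm.

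> **Definition** *(Network).* A network has a channel process $\omega$, with any law, independent of the noise. In slot $t\ge1$ the scheduler receives feedback, which is a function of $\omega$ and its earlier actions. It then picks an action from a set determined by its earlier actions and feedback. The sample $x_i(t)$ reaches the monitor at a time $D_i(t)\in\{t+1,t+2,\dots,\infty\}$. This time is a function of $\omega$ and the actions in slots $1,\dots,t$.

Here $D_i(t)=\infty$ means that the sample is lost or not sent, and we set $D_i(0)=1$.

The *broadcast network* of [3] is the basic example. One source $i$ is chosen per slot, and its sample arrives in the next slot with probability $p_i$. The definition also covers general interference, Markov fading with or without channel knowledge, energy constraints, and non-preemptive first-come-first-served queues. It excludes later decisions about earlier samples, such as preemption.

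The age and the monitoring error of source $i$ are

$$A_i(t)=t-\max\{u:D_i(u)\le t\},\qquad e_i(t)=x_i(t)-G_i^{A_i(t)}x_i\big(t-A_i(t)\big).$$

An *oblivious* policy acts on the feedback and a private random seed. A *state-aware* policy also sees all source states up to the current slot. The cost of a policy is

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E|e_i(t)|^2 .$$

Under an oblivious policy the ages are independent of the noise. Hence, as in [3],

$$\mathbb E|e_i(t)|^2=\mathbb E f_i(A_i(t)),\qquad f_i(m)=\sum_{k=0}^{m-1}\mathrm{Tr}\big(G_i^k\Sigma_i(G_i^k)^T\big). \tag{1}$$

So the best oblivious policy is the solution of a functions of age problem.

> **Definition** *($c$-fold Network).* This consists of $c$ copies of the network, each with its own actions and feedback. The channel processes $\omega^1,\dots,\omega^c$ each have the law of $\omega$. They may depend on one another in any way, and are jointly independent of the noise. A sample arrives as soon as some copy delivers it.

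The choice $\omega^1=\dots=\omega^c$ is allowed, so extra copies need not bring any channel diversity. For the broadcast network, this choice means that $c$ sources may be scheduled per slot.

Let $C_{\rm state}$ be the infimum cost of state-aware policies on one copy. Let $C^{(c)}_{\rm age}$ be the infimum cost of oblivious policies on the $c$-fold network. We define

$$\kappa_c=\sup\; C^{(c)}_{\rm age}\big/C_{\rm state},$$

where the supremum is over all sources, networks and joint channel laws with $0<C_{\rm state}<\infty$.

## III. Replica Formulation

> **Definition** *(Replica Policy).* Let $\pi$ be a state-aware policy. The policy $\pi^{(c)}$ simulates $c$ independent fictitious versions of the sources, with independent seeds. On copy $k$ it takes the actions that $\pi$ would take, given the $k$th fictitious sources and the feedback of that copy. The packets carry samples of the real sources.

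The replica policy is oblivious. To compute its error, fix a source and a slot $t$, and drop the index $i$. Put

$$\Delta_m=f(m)-f(m-1),\qquad s_m(\omega)=\mathbb P_\pi\big(A(t)\ge m\mid\omega\big).$$

The real age under $\pi^{(c)}$ is the minimum of the $c$ fictitious ages, and these are independent given the channels. By the AM–GM inequality,

$$\mathbb P_{\pi^{(c)}}\big(A(t)\ge m\big)=\mathbb E\prod_{k=1}^c s_m(\omega^k)\le\mathbb E\,s_m(\omega)^c .$$

Together with (1), this gives

$$\mathbb E_{\pi^{(c)}}|e(t)|^2\le\mathbb E\sum_{m=1}^t\Delta_m\,s_m(\omega)^c . \tag{2}$$

It remains to compare the right side with the error of $\pi$. The following observation explains why three copies are needed. A policy that leaves a Gaussian error uncorrected with probability $s$ can do so when the error has relative size about $s$. It then pays about $s^3$, which is also the probability that three replicas all leave the source unserved.

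## IV. General Networks

### A. Three Copies

> **Theorem 1.** For all sources and networks of Section II, every state-aware policy $\pi$, every source $i$ and every slot $t$,
> $$\mathbb E_{\pi^{(3)}}|e_i(t)|^2\le18\,\mathbb E_\pi|e_i(t)|^2 .$$
> In particular, $\kappa_3\le18$.

*Proof:* See Appendix A. ∎

The constant does not depend on the number of sources, their dimensions, their eigenvalues or the channel statistics. The number of copies cannot be lowered.

> **Theorem 2.** For every $M$ there are a single source and a network such that, when the two copies share one channel process,
> $$0<M\,C_{\rm state}<C^{(2)}_{\rm age}<\infty .$$
> Hence $\kappa_1=\kappa_2=\infty$.

*Proof:* See Appendix B. ∎

The network in Theorem 2 has memory and is built for the purpose. The theorem does not decide whether two copies suffice for the broadcast network.

### B. Many Copies

With more copies, the advantage of state information vanishes exponentially fast. We find the exact exponent.

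> **Theorem 3.** There is an absolute constant $K$ such that, for all $c\ge3$ and in the setting of Theorem 1,
> $$\mathbb E_{\pi^{(c)}}|e_i(t)|^2\le\big(1+Kc^4e^{-c/2}\big)\,\mathbb E_\pi|e_i(t)|^2 .$$
> Conversely, for each $c\ge3$ there is a reliable broadcast network with identical two-dimensional sources for which
> $$C^{(c)}_{\rm age}\ge\Big(1+\frac{e^{-c/2}}{Kc}\Big)C_{\rm state}.$$

*Proof:* See Appendix C. ∎

Our value of $K$ is very large, so the content of the theorem is asymptotic.

> **Corollary 1.** As $\epsilon\to0$, the least $c$ with $\kappa_c\le1+\epsilon$ is $2\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))$.

## V. Reliable Channels

We now return to a single broadcast channel with $p_i=1$ for all $i$. If the dynamics are normal and do not expand, no extra capacity is needed. This class includes random walks, stable scalar and symmetric systems, and rotations, with any noise covariance.

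> **Theorem 4.** Consider the reliable broadcast network. If every $G_i$ is normal with spectral radius at most 1, then
> $$C^{(1)}_{\rm age}\le3\,C_{\rm state}.$$
> No smaller constant holds for all $N$, even for identical scalar random walks.

*Proof:* See Appendix D. ∎

Thus the ratio found in [7] for one source under an average rate constraint is the worst case for every finite, heterogeneous system in this class. The constraint of one transmission per slot adds nothing to it.

## VI. Applications

### A. Monitoring over Unreliable Broadcast Channels

Take the functions of age problem of [3], with the costs (1) and any reliabilities $p_i$, and allow three sources to be scheduled per slot. By Theorem 1, a policy within a factor $\alpha$ of optimal for this problem has error at most $18\alpha\,C_{\rm state}$.

In the other direction, any lower bound for this age problem, divided by 18, applies to every state-aware scheduler on one channel. If the age problem has infinite cost, then so does every such scheduler.

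### B. Other Errors and Noise Laws

The upper bounds in Theorems 1 and 3 use only the independence and Gaussianity of the terms that make up the error. They therefore hold unchanged for time-varying matrices and for weighted errors $e^TPe$ with $P\succeq0$.

Theorem 1 also holds for centered log-concave noise, with 112 in place of 18. Linear images and independent sums of log-concave vectors are log-concave, and a log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ [16]. So Lemma 1 below holds with $1/12$ in place of $\pi/6$, and the rest of Appendix A is the same.

## VII. Conclusion

We measured the value of state information for monitoring LTI Gaussian sources with the linear estimator. Over the networks of Section II, three copies are necessary and sufficient to recover it up to an absolute constant. About $2\ln(1/\epsilon)$ copies are necessary and sufficient to recover it up to a factor $1+\epsilon$.

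The exact value of $\kappa_3$ remains open. So does the question of whether two copies suffice when their channels are independent, or when the network is the broadcast network.

## Appendix

### A. Proof of Theorem 1

Fix $\pi$, a source, a slot $t$ and a realization of $\omega$. All probabilities are conditional on $\omega$, which does not change the law of the noise. Write $e=e(t)$ and $A=A(t)$. For $1\le m\le t$, define

$$\xi_m=G^{m-1}w(t-m),\qquad S_m=\sum_{j\le m}\xi_j,\qquad \delta_m=\mathbf 1\{D(t-m)\le t\}.$$

Then $\mathbb E|\xi_m|^2=\Delta_m$, $A=\min\{m:\delta_m=1\}$ and $e=S_A$. Let $E_m=\{A\ge m\}$, so that $\mathbb P(E_m)=s_m$.

Let $\mathcal F_m$ be generated by the seed and by the noises of all sources at times before $t-m$. Note that $\mathcal F_{m+1}\subset\mathcal F_m$. By the definition of a network, $\delta_m$ is $\mathcal F_m$-measurable. So is

$$O_m=\sum_{j=m+1}^t\xi_j\prod_{k=m}^{j-1}(1-\delta_k).$$

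The vectors $\xi_1,\dots,\xi_m$ are independent of $\mathcal F_m$, and

$$e=O_m+S_m\quad\text{on }E_m. \tag{3}$$

> **Lemma 1.** Let $Z$ be a centered Gaussian vector and let $O$ be independent of $Z$. Every event $B$ of probability $s$ satisfies
> $$\mathbb E\big[|O+Z|^2;B\big]\ge\tfrac\pi6\,s^3\,\mathbb E|Z|^2 .$$

*Proof:* Consider a coordinate $X=O_j+Z_j$ with $\mathrm{Var}\,Z_j=\sigma^2>0$. Its density is at most $1/(\sigma\sqrt{2\pi})$. So $\mathbb P(|X|\le r)\le r/r_0$, where $r_0=\sigma\sqrt{\pi/2}$. Hence

$$\mathbb E[X^2;B]\ge\int_0^{sr_0}2r\,(s-r/r_0)\,dr=\tfrac\pi6s^3\sigma^2 .$$

Now sum over the coordinates. ∎

Using independent auxiliary randomness, take $U$ uniform on $(0,1]$ such that $E_m=\{U\le s_m\}$ for all $m$. For $b\in(0,1]$, let $m(b)$ be the largest $m$ with $s_m\ge b$. The event $B_b=\{b/7<U\le b\}$ lies in $E_{m(b)}$. By (3) and Lemma 1,

$$\mathbb E\big[|e|^2;B_b\big]\ge\frac\pi6\Big(\frac{6b}7\Big)^3\sum_m\Delta_m\mathbf 1\{b\le s_m\}.$$

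Integrate against $db/b$ over $(0,1]$. Since $\int\mathbf 1_{B_b}\,db/b\le\ln7$ pointwise, we obtain

$$\sum_m\Delta_ms_m^3\le\frac{18\ln7}{\pi}\Big(\frac76\Big)^3\,\mathbb E|e|^2\le17.71\,\mathbb E|e|^2 . \tag{4}$$

Averaging over $\omega$ and applying (2) proves the theorem. ∎

### B. Proof of Theorem 2

The construction rests on the fact that any two great circles on a sphere meet.

Fix a small $\gamma>0$. Let $\{a_1,\dots,a_n\}$ be a maximal $\gamma$-separated subset of the unit sphere in $\mathbb R^3$. Every unit vector is within $\gamma$ of some $a_j$. For a unit vector $v$, let

$$I(v)=\{j:|\langle a_j,v\rangle|\le\gamma\}.$$

These sets have two properties.

- **Any two intersect.** Given $v'$ and $v''$, take $a_j$ within $\gamma$ of a unit vector orthogonal to both.
- **Each has at most $24/\gamma$ elements.** The open caps of Euclidean radius $\gamma/2$ around the $a_j$ are disjoint and have area $\pi\gamma^2/4$. For $j\in I(v)$ they lie in the band $|\langle a,v\rangle|\le3\gamma/2$, whose area is $6\pi\gamma$.

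*The source.* Let $\beta>1$. The state is $(r_1,\dots,r_n,y)$, with $r_j\in\mathbb R^3$ and $y\in\mathbb R$. It evolves as

$$r_1(t+1)=z(t),\qquad r_{j+1}(t+1)=r_j(t),\qquad y(t+1)=\sum_{j=1}^n\beta^j\langle a_j,r_j(t)\rangle,$$

where $z(t)\sim\mathcal N(0,I_3)$. For $1\le j\le n$, the vector $G^jw(t)$ has $y$-coordinate $\beta^j\langle a_j,z(t)\rangle$, and its remaining part has norm at most $|z(t)|$. Thus

$$f(j+1)\ge\beta^{2j},\qquad f(j)=O(\beta^{2j-2}).$$

In this proof, implied constants may depend on $n$ but not on $\beta$.

*The network.* Time is divided into frames, with slots numbered $1,\dots,n+1$. In slot 1 the scheduler selects a setting $v\in\{a_1,\dots,a_n\}$ for the frame. The channel draws a hidden $R\in\{0,\dots,n\}$, independently for each frame, with

$$\mathbb P(R=j)=\beta^{2-2j}/n\qquad(j\ge1).$$

If $R=j\ge1$, the samples of slots $1,\dots,j-1$ are lost, and the sample of slot $j$ is lost exactly when $j\in I(v)$. All other samples arrive after one slot. Every frame therefore starts at age 1, and all costs are finite and positive.

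*Oblivious policies on two copies.* The two settings $v',v''$ are independent of the shared $R$. Pick $j\in I(v')\cap I(v'')$. If $R=j$, the age reaches $j+1$. So each frame has expected cost at least $\beta^2/n$.

*A state-aware policy.* In slot 1 the scheduler sees $z=r_1$ and selects $v$ within $\gamma$ of $z/|z|$. Then $|\langle a_j,z\rangle|\le2\gamma|z|$ for all $j\in I(v)$. The later noises of the frame are independent of $z$, $v$ and $R$. Given $R=j\ge1$, the expected cost of the frame is therefore

$$\beta^{2j}\,\mathbb E\big[\langle a_j,z\rangle^2;\,j\in I(v)\big]+O(\beta^{2j-2}).$$

Averaging over $R$ gives at most

$$\frac{\beta^2}n\cdot\frac{24}\gamma\cdot4\gamma^2\,\mathbb E|z|^2+O(1)=\frac{288\,\gamma\beta^2}n+O(1).$$

Hence $\liminf_{\beta\to\infty}C^{(2)}_{\rm age}/C_{\rm state}\ge1/(288\gamma)$, and $\gamma$ is arbitrary. Finally, $C^{(1)}_{\rm age}\ge C^{(2)}_{\rm age}$. ∎

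### C. Proof of Theorem 3

**1) Upper bound.** We keep the notation of Appendix A. By (2), it suffices to show that

$$\sum_m\Delta_ms_m^c\le\big(1+Kc^4e^{-c/2}\big)\,\mathbb E|e|^2 .$$

Inequality (4) covers any bounded range of $c\ge3$, so we assume that $c$ exceeds a large absolute constant.

We first bound how much error the deliveries can remove. Fix $n\le t$ and put $Y_{n+1}=0$ and $Q_{n+1}=0$. For $m\le n$, define

$$Y_m=(1-\delta_m)Y_{m+1}+\xi_m,\qquad Q_m=Q_{m+1}+\delta_m|Y_{m+1}|^2,\qquad V_m=f(n)-f(m).$$

Thus $Y_1=S_{\min(A,n)}$ is the error due to the last $n$ noises. The sum of the squared errors removed along the way is $Q_1=Q_{\min(A,n)}$. Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$. Since $(1-\delta_m)Y_{m+1}$ is $\mathcal F_m$-measurable, expanding the squares gives

$$\mathbb E_n|Y_1|^2=f(n)-\mathbb E_nQ_1 . \tag{5}$$

> **Lemma 2.** If $\mathbb P_n(B)=p>0$, then $\mathbb E_n[Q_m;B]\le p\,\Lambda(p)\,V_m$, where
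> $$\Lambda(p)=\frac{2\ln(1/p)+\ln c}{1-1/c}.$$

*Proof:* If $V_m=0$ then $Q_m=0$, so assume $V_m>0$. Let $\xi$ be centered Gaussian with $\mathbb E|\xi|^2=\Delta$, and let $0\le2\alpha\Delta<1$ with $\alpha\ge0$. Diagonalizing the covariance shows that

$$\mathbb E\,e^{\alpha|y+\xi|^2}\le(1-2\alpha\Delta)^{-1/2}\exp\frac{\alpha|y|^2}{1-2\alpha\Delta}. \tag{6}$$

Take $\lambda=(1-1/c)/(2V_m)$. For $m<j\le n+1$, put

$$\theta_j=1-2\lambda\big(f(j-1)-f(m)\big),\qquad \Phi_j=\theta_j^{-1/2}\exp\big(\lambda Q_j+\lambda|Y_j|^2/\theta_j\big).$$

For $j\le n$, apply (6) with $\alpha=\lambda/\theta_j$. Since $\theta_j(1-2\alpha\Delta_j)=\theta_{j+1}\in(0,1]$,

$$\mathbb E[\Phi_j\mid\mathcal F_j]\le\theta_{j+1}^{-1/2}\exp\Big(\lambda Q_{j+1}+\lambda\Big(\delta_j+\frac{1-\delta_j}{\theta_{j+1}}\Big)|Y_{j+1}|^2\Big)\le\Phi_{j+1}.$$

Also $\Phi_{m+1}\ge e^{\lambda Q_m}$ and $\Phi_{n+1}=\sqrt c$. Hence $\mathbb E_ne^{\lambda Q_m}\le\sqrt c$. Jensen's inequality on $B$ gives $\lambda\,\mathbb E_n[Q_m\mid B]\le\ln(\sqrt c/p)$, which is the claim. ∎

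Let $J$ be the largest multiple of $c^2$ not exceeding $c^{-3}e^{c/2-49}$. Put

$$\eta=c/J=O(c^4e^{-c/2}),\qquad\rho=1+96/c,\qquad\Lambda_1=\Lambda(1/J),\qquad\Lambda_2=\Lambda(c^{-2}).$$

We have $2\ln J+6\ln c\le c-98\le(c-1)^2/(c+96)$. For large $c$ it follows that

$$\rho(\Lambda_1+\Lambda_2)\le c-1,\qquad\rho\Lambda_2\le c/24 . \tag{7}$$

Define the concave function

$$\ell(h)=\eta+\min\big\{(c-1)h,\;1/c+ch/24\big\}.$$

It satisfies

$$\ell(h)\ge1\ \text{ for }h\ge24/c,\qquad 1-\ell(h)\ge(1-h)^c-\eta\ \text{ for }h\le6/c. \tag{8}$$

The first claim is immediate. For the second, put $x=ch$ and use $1-(1-h)^c\ge1-e^{-x}$. If $x\le2/c$, then $1-e^{-x}\ge x(1-x/2)\ge(c-1)h$. On $[2/c,6]$, the inequality $1-e^{-x}\ge1/c+x/24$ holds at both endpoints, and hence throughout by concavity.

> **Lemma 3.** Let $h_{m,n}=\mathbb P_n(A<m)$. For every $n\le t$, almost surely,
> $$\mathbb E_n|e|^2\ge\sum_{m\le n}\Delta_m\big(1-\ell(h_{m,n})\big)+\tfrac13|O_n|^2\,\mathbf 1\{h_{n,n}\le24/c\}.$$

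*Proof:* We use induction on $n$ and abbreviate $h_m=h_{m,n}$.

*Case 1: $h_n>24/c$.* Since $h_1=0$, we have $n\ge2$. Take the statement for $n-1$, drop its last term and apply $\mathbb E_n$. Concavity of $\ell$ gives the desired sum over $m\le n-1$. The term $m=n$ is non-positive by (8), so it may be added.

*Case 2: $h_n\le24/c$.* We work conditionally on $\mathcal F_n$ and begin by bounding $\mathbb E_nQ_1$. Take $U$ uniform on $[0,1)$ such that $\{A<m\}=\{U<h_m\}$ for all $m\le n$. Divide $[0,c^{-2})$ into fine cells of width $1/J$, and divide $[c^{-2},1)$ into coarse cells of width $c^{-2}$.

For a cell with left endpoint $x$, let $k$ be the largest $m\le n$ with $h_m\le x$. When $U$ is in this cell, $A\ge k$, and so $Q_1\le Q_k$. Moreover,

$$V_k=\sum_{m\le n}\Delta_m\mathbf 1\{x<h_m\}.$$

The fine cells with $x<h$ have total width at most $\min(h,c^{-2})+1/J$. The coarse cells with $x<h$ have total width at most $h$. Apply Lemma 2 to each cell, sum, and use (7):

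$$\rho\,\mathbb E_nQ_1\le\rho\sum_{m\le n}\Delta_m\Big[\Lambda_1\big(\min(h_m,c^{-2})+1/J\big)+\Lambda_2h_m\Big]\le\sum_{m\le n}\Delta_m\ell(h_m). \tag{9}$$

Next we account for the older noise. We have $e=Y_1+O_n\mathbf 1_{E_n}$. With $s=1-h_n\ge2/3$ and $\mu=\mathbb E_n[S_n;E_n]$,

$$\mathbb E_n|e|^2=\mathbb E_n|Y_1|^2+2\langle O_n,\mu\rangle+s|O_n|^2\ge\mathbb E_n|Y_1|^2-\frac{2|\mu|^2}s+\frac s2|O_n|^2 . \tag{10}$$

To bound $\mu$, consider

$$Z=\sum_{m\le n}\xi_m\prod_{j=m}^{n-1}(1-\delta_j).$$

The coefficient of $\xi_m$ is $\mathcal F_m$-measurable, so $\mathbb E_nZ=0$. On $E_n$ we have $Z=S_n$. Off $E_n$ we have $Z=Y_{j+1}$ for the largest $j<n$ with $\delta_j=1$, and so $|Z|^2\le Q_1$. By the Cauchy–Schwarz inequality,

$$|\mu|^2=\big|\mathbb E_n[Z;A<n]\big|^2\le h_n\,\mathbb E_nQ_1 .$$

Since $1+2h_n/s\le\rho$, the lemma follows from (5), (9) and (10). ∎

Now let $n$ be the largest $m$ with $s_m\ge1-6/c$, and let $n'\ge n$ be the largest $m$ with $s_m\ge1/2$. By Markov's inequality, $\mathbb P(h_{n,n}>24/c)\le1/4$. So the event

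$$B=E_{n'}\cap\{h_{n,n}\le24/c\}$$

has probability at least $1/4$. On $B$, (3) gives $O_n=O_{n'}+(S_{n'}-S_n)$. By Lemma 1,

$$\tfrac13\,\mathbb E\big[|O_n|^2;B\big]\ge\frac\pi{1152}\big(f(n')-f(n)\big)\ge\sum_{n<m\le n'}\Delta_ms_m^c ,$$

because $s_m^c\le e^{-6}<\pi/1152$ for $m>n$.

Take expectations in Lemma 3, and use the concavity of $\ell$ and (8). This yields

$$\sum_{m\le n'}\Delta_ms_m^c\le\mathbb E|e|^2+\eta f(n).$$

By (4), we have $f(n)\le8\sum_m\Delta_ms_m^3\le144\,\mathbb E|e|^2$. Likewise,

$$\sum_{m>n'}\Delta_ms_m^c\le2^{3-c}\sum_m\Delta_ms_m^3\le144\cdot2^{-c}\,\mathbb E|e|^2 .$$

The total factor is at most $1+144(\eta+2^{-c})=1+O(c^4e^{-c/2})$.

**2) Lower bound.** Take $N$ sources on a reliable broadcast channel, each with

$$G=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad w_i(t)=\begin{pmatrix}0\\z_i(t)\end{pmatrix},\qquad z_i(t)\sim\mathcal N(0,1).$$

Then $f(1)=1$ and $f(m)=2$ for $m\ge2$. After the first slot, at most $c$ sources have age 1. So $C^{(c)}_{\rm age}\ge2N-c$.

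Serving source $i$ in slot $t$ removes $z_i(t-1)^2$ from the next squared error, and a state-aware scheduler knows this value. Hence $C_{\rm state}\le2N-\mathbb E\max_iz_i^2$.

Let $q=\mathbb P(z_1^2>c+2)$, which is of order $c^{-1/2}e^{-c/2}$, and take $N=\lceil q^{-1}\ln(c+2)\rceil$. Then $(1-q)^N\le1/(c+2)$, so $\mathbb E\max_iz_i^2\ge c+1$. The ratio of the two costs is at least $1+1/(2N)$, and $N=O(ce^{c/2})$. ∎

### D. Proof of Theorem 4

Since $G_i$ is normal, the eigenspaces of $G_i^TG_i$ are orthogonal and invariant under $G_i$. The squared error is a sum over these spaces, which we call modes. On one mode, $|Gv|^2=a|v|^2$ for some $a\in[0,1]$. Put $b=1-a$. Discard the modes without noise, and scale each remaining mode so that its noise has $\mathbb E|w|^2=1$.

Fix a state-aware policy of finite cost. Choose a sequence of horizons along which the expected service rate $r_i$ of every source and the average error of every mode converge. Then $\sum_ir_i\le1$. We construct one oblivious policy that loses at most a factor of 3 on every mode.

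**1) The state-aware error.** We adapt the fourth-moment argument for Brownian motion; see, for example, [8]. Consider a mode with limiting average error $\bar Y$, whose source has rate $r$. Let $Y_t$ be its squared error, let $d_t$ indicate service in slot $t$, and put $y=(1-d_t)aY_t$.

Given the past, $Y_{t+1}$ has mean $y+1$ and variance at most $4y+2$. For any $\tau>0$, therefore,

$$\mathbb E(Y_{t+1}-\tau)^2\le\mathbb E(y-\tau)^2+6\,\mathbb EY_{t+1}-3-2\tau .$$

Checking the cases $d_t=0$ and $d_t=1$ shows that

$$(y-\tau)^2\le(Y_t-\tau)^2+2b\tau Y_t+\tau^2d_t .$$

Sum over $t$ and drop the non-negative terminal term. In the limit,

$$(6+2b\tau)\bar Y+\tau^2r\ge2\tau+3 .$$

If $r=0$, letting $\tau\to\infty$ gives $b\bar Y\ge1$. Never serving the source then costs $1/b\le\bar Y$ on this mode. If $r>0$, we take $\tau=1/r$ and obtain

$$\bar Y\ge\frac{\tau+3}{6+2b\tau}. \tag{11}$$

**2) The oblivious policy.** We use randomly shifted arithmetic progressions, as in [15]. Add a dummy source so that the rates sum to 1. Each source with $r_j>0$ marks the points $(k+U_j)/r_j$ for $k\ge0$, where the $U_j$ are independent and uniform on $[0,1]$. Serve the marks from left to right, one per slot.

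Consider the gap $g$ between two given consecutive services of source $i$, and let $\tau=1/r_i$. Given $U_i$, the gap is 1 plus a sum of independent counts, one for each $j\ne i$. The $j$th count has mean $r_j/r_i$ and equals the floor or the ceiling of that mean. So $g$ is bounded, $\mathbb Eg=\tau$ and $\mathrm{Var}\,g\le\tau$.

For $0<a<1$, a gap of length $g$ costs

$$F(g)=\sum_{k=1}^g\frac{1-a^k}b=g+\frac{a\,(bg-1+a^g)}{b^2}.$$

At least $x-N-1$ marks lie in $[0,x]$. So the first $T$ slots are covered by a bounded initial stretch and $T/\tau+O(1)$ gaps. It remains to bound $\mathbb EF(g)/\tau$.

As a function of real $g\ge0$, $F$ satisfies $F''\le a(\ln a)^2/b^2\le1$. Hence $\mathbb EF(g)\le F(\tau)+\tau/2$. We also have $a^\tau\le e^{-b\tau}$ and

$$x-1+e^{-x}\le\frac{3x^2}{6+2x}\qquad(x\ge0).$$

The latter holds because $x^2-4x+6-(6+2x)e^{-x}$ is convex and has a double zero at 0. Taking $x=b\tau$ gives

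$$\frac{\mathbb EF(g)}\tau\le\frac32+\frac{3a\tau}{6+2b\tau}=\frac{3(\tau+3)}{6+2b\tau}.$$

This extends to $a\in\{0,1\}$ by continuity. Comparing with (11) and summing over the modes proves $C^{(1)}_{\rm age}\le3C_{\rm state}$.

**3) Sharpness.** Take $N$ scalar random walks with unit noise variance. For $t>k$, at most $k$ sources have age at most $k$. So $C^{(1)}_{\rm age}\ge N^2/2$. We give state-aware policies of cost at most $(1+o(1))N^2/6$.

Let $N=BL^2$ with $B$ and $L$ integers, and divide time into batches of $B$ slots. For each source, put $z_0=0$ and

$$z_{k+1}=z_k\mathbf 1\{|z_k|<L\}+\zeta_k,\qquad\zeta_k=\frac{x((k+1)B)-x(kB)}{\sqrt B}.$$

The law of this chain does not depend on $B$, and it converges to a stationary law by Doeblin's condition. In stationarity, the second and fourth moments give

$$\mathbb E[z^2;|z|\ge L]=1,\qquad\mathbb E[z^4;|z|\ge L]=6\,\mathbb Ez^2-3 .$$

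The first identity yields $\mathbb P(|z|\ge L)<L^{-2}$. Since $|z|\le L+|\zeta|$, the left side of the second is at most

$$(L+\sqrt L)^2+\mathbb E\big[(L+|\zeta|)^4;|\zeta|>\sqrt L\big].$$

Hence $\mathbb Ez^2\le(1+o(1))L^2/6$ as $L\to\infty$.

A source requests service in batch $k$ if $|z_k|\ge L$. The policy serves all requests during that batch. If there are more than $B$, it serves $B$ of them chosen uniformly at random. The number of requests is binomial, and its limiting mean is a fixed fraction of $B$ that is less than 1. So for fixed $L$ and large $k$, the overflow probability tends to 0 as $B\to\infty$.

Fix a source and a slot in batch $k$. Let its last request before batch $k$ be $H$ batches back, and its last served request before batch $k$ be $H'$ batches back. Time 0 counts as both.

In any $L^2$ batches, the sum of the $\zeta$'s exceeds $2L$ with a fixed positive probability. So $\mathbb P(H>j)\le Ce^{-j/(CL^2)}$ for an absolute constant $C$. Each request is served with conditional probability at least $L^{-2}$. So for fixed $L$, the variable $H'$ has a geometric tail uniformly in $B$ and $k$, and $e^2/B$ has a bounded second moment. The event $H\ne H'$ requires an overflow in batch $k-H$. It therefore contributes $o(B)$ to the long-run value of $\mathbb Ee^2$.

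On the event $H=H'$, we have $|e|\le\sqrt B\,|z_k|+2\Omega$. Here $\Omega$ is the largest oscillation of $x$ within any one of the last $H+1$ batches. The oscillation in a single batch has eighth moment $O(B^4)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\Omega^4\le O(B^2)\sum_{j\ge0}\mathbb P(H\ge j)^{1/2}=O(B^2L^2).$$

So $\mathbb E\,\Omega^2=O(BL)$. Letting $B\to\infty$ and then $L\to\infty$, each source has average error at most $(1+o(1))BL^2/6=(1+o(1))N/6$. ∎
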